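\documentclass[11pt]{article}

\usepackage{times,latexsym,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\def\eps{\varepsilon}
\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\op{o_{\mathrm{p}}}
\def\Op{O_{\mathrm{p}}}
\def\top{\to_{\mathrm{p}}}
\def\tod{\to_{\mathrm{d}}}
\def\Fh{\hat{F}_n}
\def\fh{\hat{f}_n}
\def\Ph{\hat{P}_n}
\def\ph{\hat{\varphi}_n}
\def\Fe{\hat{F}_n^{\mathrm{emp}}}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\d{\mathrm{d}}

\begin{document}

\title{Sharp thresholds and limit laws for the tails of log-concave density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We describe the maximum likelihood estimator $\fh = \exp(\ph)$ of a univariate log-concave density near points $b_n$ which tend to the end of the support. Let $k_n$ be the expected number of observations beyond $b_n$. For every log-concave density, the absolute error of $\ph$ tends to zero uniformly on $[a,b_n]$ if and only if $k_n \to \infty$, and it is bounded in probability on the whole range of the data. We derive the limiting distribution of the error in three regimes. For bounded $k_n$ the limit is a log-concave fit to a Poisson process. For larger $k_n$ it is a concave fit to weighted white noise or, once curvature dominates, the limit known from interior points. For Gaussian data the latter transition occurs at $k_n \asymp (\log n)^2$. We also obtain necessary and sufficient conditions for consistency of $\ph'$ in the tails.

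\paragraph{AMS subject classification:}
62G07, 62G20, 62G32, 60G70

\paragraph{Key words:}
Extreme order statistics, invelope process, phase transition, Poisson process, ratio consistency.

\section{Introduction}

Consider an i.i.d.\ sample $X_1,\ldots,X_n$, $n \ge 2$, from a distribution $P$ with distribution function $F$ and density $f = e^\varphi$, where $\varphi : \R \to [-\infty,\infty)$ is concave and upper semicontinuous. Let $\fh = \exp(\ph)$ maximize the likelihood among all log-concave densities. The function $\ph$ is affine between consecutive order statistics $X_{(1)} < \cdots < X_{(n)}$ and equals $-\infty$ outside their range. We are interested in the error
\[
	\Delta_n \ := \ \ph - \varphi \quad\text{on}\quad (a_o,b_o) := \{0 < F < 1\} .
\]

Away from the endpoints this error is well understood. \cite{DR} bounded it by $\Op((\log(n)/n)^{1/3})$ on fixed compact intervals, and \cite{BRW} found its limiting distribution at a fixed point. Global risk bounds are due to \cite{KS} and \cite{KGS}. These results do not describe the tails, where \cite{MR} use the estimator for extreme value analysis.

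The closest earlier work is that of \cite{RD}. Let $a \in (a_o,b_o)$ be fixed, let $b_n \in (a_o,b_o)$ tend to $b_o$, and put
\[
	S \ := \ 1 - F , \qquad k_n \ := \ n S(b_n) .
\]
For $b_o < \infty$ and $f(b_o) > 0$, they showed that $\Delta_n \top 0$ uniformly on $[a,b_n]$ if $k_n \to \infty$, and that $\ph'(b_n+)$ estimates a finite slope $\varphi'(b_o-)$ consistently if $n S(b_n)^3/\log n \to \infty$. For $b_o = \infty$ they require $k_n/\log n \to \infty$, and their uniform results assume that $\varphi'$ is bounded or Lipschitz-continuous near $\infty$. Their two-sided conclusion is then $\Delta_n/(1 + |\varphi|) \top 0$, which leaves open whether $\fh/f \top 1$.

We remove the logarithmic factors, the regularity assumptions and the denominator $1 + |\varphi|$, and we show that the resulting conditions on $b_n$ are necessary. Our main aim, however, is to pass from consistency to the limiting distribution of the error in the tails. This includes the limit of $\sup_{[a,b_n]} |\Delta_n|$, and it includes bounded $k_n$, where consistency fails.

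For the Grenander estimator of a monotone density, boundary limits of this kind are known. \cite{WS} and \cite{BJPSW} obtained Poisson limits at the boundary, and \cite{KL} obtained Brownian limits near it. They use an explicit representation of the estimator, which is not available here. For convex least squares estimators, \cite{GS} proved inconsistency at the boundary, and \cite{CW} derived $\sqrt{n}$-limits where the truth is linear. Like \cite{GJWb}, we prove tightness and then show that the limiting characterization has only one solution. The difficulty is that the intensity of the rescaled data may grow exponentially in one direction and vanish in the other.

Section~\ref{sec:Results} states the results for the right tail; the left tail is covered by reflection. Section~\ref{sec:Auxiliary} develops the tools, and Section~\ref{sec:Proofs} contains the proofs of the theorems.

\section{Main results}
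\label{sec:Results}

We write $H := \min(F,S)$, $\sigma := H/f$ and $\sigma_n := \sigma(b_n)$, and we assume that $F(b_n) \ge 1/2$. The letter $C$ denotes universal constants whose value may change. Limits refer to $n \to \infty$, and all results are valid along subsequences too. The first theorem locates the threshold for consistency.

\begin{Theorem}
\label{thm:consistency}
For any log-concave $f$, $n \ge 2$, $p \in (0,1/2]$ and $\delta \in (0,1]$,
\[
	\Pr \Bigl( \sup_{x : H(x) \ge p} |\Delta_n(x)| > \delta \Bigr) \ \le \ \frac{C}{np\delta^3} .
\]
Moreover, $\sup_{[a,b_n]} |\Delta_n| \top 0$ if and only if $k_n \to \infty$.
\end{Theorem}

To describe the error itself, we use the coordinate $t = (x - b_n)/\sigma_n$ and the rescaled density $g_n(t) := f(b_n + \sigma_n t)/f(b_n)$. Consider the following condition.
\begin{itemize}
\item[(A)] There is a non-increasing, log-concave $g : \R \to [0,\infty)$ with $g(0) = 1 = \int_0^\infty g$ such that $g_n(t) \to g(t)$ for all $t < \tau := \sup\{g > 0\}$.
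\end{itemize}
For any $f$ and $(b_n)_n$, every subsequence has a further subsequence satisfying (A), see Section~\ref{subsec:limit}. Put $\Lambda(t) := \int_t^\infty g$. We call a pair $(\psi,Y)$ of random functions on $(-\infty,\tau)$ \emph{admissible} if
\begin{itemize}
\item[(i)] $\sup_{t < \tau} \Ex K(t)^2 < \infty$, where $K(t) := \sup_{s \in [t,\tau)} |Y(s)| / (\Lambda(s)\Lambda(t))^{1/4}$, and
\item[(ii)] almost surely, $\psi$ is concave, $D(t) := \int_t^\tau Y \ge 0$ for all $t < \tau$, and $\psi$ is affine on each interval on which $D > 0$.
\end{itemize}
Here (ii) mimics the characterization of $\ph$, and (i) serves as a boundary condition.

\begin{Theorem}
\label{thm:Poisson}
Suppose that (A) holds and $k_n \to k \in (0,\infty)$. Let $\xi_1 > \xi_2 > \cdots$ be the points of a Poisson process with intensity $kg$.

\noindent
{\bf (a)} There is an almost surely unique random function $\psi$ with the following properties: It is affine on each $[\xi_{i+1},\xi_i]$ and $-\infty$ on $(\xi_1,\infty)$, it satisfies $\psi(t) - \log g(t) \to 0$ as $t \to -\infty$, and it forms an admissible pair with
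\begin{equation}
\label{eq:Y.Poisson}
	Y(t) \ = \ k^{-1/2} \Bigl( \#\{i : \xi_i > t\} - k \int_t^\infty e^{\psi} \Bigr) .
\end{equation}
With $\xi_{n,i} := (X_{(n+1-i)} - b_n)/\sigma_n$ and $\psi_n(t) := \ph(b_n + \sigma_n t) - \varphi(b_n)$,
\[
	\bigl( \xi_{n,i}, \psi_n(\xi_{n,i}) \bigr)_{i \le m} \ \tod \ \bigl( \xi_i, \psi(\xi_i) \bigr)_{i \le m}
	\quad\text{for each} \ m .
\]

\noindent
{\bf (b)} Furthermore,
\[
	\sup_{[a,b_n]} |\Delta_n| \ \tod \ \sup_{(-\infty,0]} |\psi - \log g| ,
	\qquad
	\sup_{[a,X_{(n)}]} |\Delta_n| \ \tod \ \sup_{(-\infty,\xi_1]} |\psi - \log g| .
\]
The first limit is infinite with probability $e^{-k}$, and the second is finite almost surely.
\end{Theorem}

\begin{Corollary}
\label{cor:range}
For every log-concave $f$, the supremum of $|\Delta_n|$ over $[X_{(1)},X_{(n)}]$ is $\Op(1)$ but not $\op(1)$. In particular, $\sup_{(a_o,b_o)} \fh/f = \Op(1)$.
\end{Corollary}

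Above the threshold, the limit depends on how far $\log g_n$ is from being linear, compared with the noise level $k_n^{-1/2}$.

\begin{Theorem}
\label{thm:Gauss}
Suppose that (A) holds, $k_n \to \infty$, and for some numbers $c_n$,
\[
	\kappa_n(t) := \sqrt{k_n} \, (\log g_n(t) - c_n t) \ \to \ \kappa(t) \in \R
	\quad\text{for all} \ t < \tau .
\]
Let $W$ be a standard Brownian motion.

\noindent
{\bf (a)} There is an almost surely unique real-valued random function $\psi$ which forms an admissible pair with
\begin{equation}
\label{eq:Y.Gauss}
	Y(t) \ = \ W(\Lambda(t)) - \int_t^\tau (\psi - \kappa) g ,
\end{equation}
the integral being improper at $\tau$. Uniformly on compact subsets of $(-\infty,\tau)$,
\[
	\sqrt{k_n} \, \Delta_n(b_n + \sigma_n \, \cdot) \ \tod \ \psi - \kappa .
\]
Jointly with this, $\sqrt{k_n} \, (\sigma_n \ph'(b_n+) - c_n) \tod \psi'(0)$ and
\[
	\sqrt{k_n} \, \Bigl( S(b_n)^{-1} \int_{b_n}^\infty \fh - 1 \Bigr) \ \tod \ \int_0^\tau (\psi - \kappa) g .
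\]
Almost surely, $\psi$ is affine near $0$, and $\sup_{(-\infty,0]} |\psi - \kappa| > 0$.

\noindent
{\bf (b)} Suppose in addition that $k_n^2/n \to 0$ and that $\varphi$ is twice differentiable on $\{k_n \le nS \le 3k_n^2\}$, with $\sqrt{k_n} \, \sigma^2 |\varphi''| = O(1)$ uniformly on this set. Then
\[
	\sqrt{k_n} \, \sup_{[a,b_n]} |\Delta_n| \ \tod \ \sup_{(-\infty,0]} |\psi - \kappa| \ \in \ (0,\infty) .
\]
\end{Theorem}

For the third regime we recall Theorem~2.1 of \cite{GJWa}, in rescaled form. Let $W$ be a two-sided Brownian motion and $\mathbb{Y}(t) := \int_0^t W + t^4/24$. There is an almost surely unique random function $\HH \ge \mathbb{Y}$ with convex second derivative and $\int (\HH - \mathbb{Y}) \, \d\HH''' = 0$. Almost surely, $\HH'''(0)$ exists.

\begin{Theorem}
\label{thm:curved}
Let $\varphi$ be twice differentiable on some interval $(a_*,b_o)$. Suppose that $k_n \to \infty$,
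\[
	\theta_n \ := \ \sqrt{k_n} \, \sigma_n^2 |\varphi''(b_n)| \ \to \ \infty ,
\]
and $\varphi''(b_n + t_n \sigma_n)/\varphi''(b_n) \to 1$ whenever $t_n \to 0$. Then, with $m_n := k_n \theta_n^{-2/5}$ and $s_n := \sigma_n \theta_n^{-2/5}$,
\[
	\sqrt{m_n} \, \bigl( \Delta_n(b_n), \, s_n \Delta_n'(b_n+) \bigr) \ \tod \ - \bigl( \HH''(0), \HH'''(0) \bigr) .
\]
\end{Theorem}

\begin{Example}
For $P = \mathrm{N}(0,1)$ we have $\log g_n(t) = - b_n \sigma_n t - \sigma_n^2 t^2/2$ and $\sigma_n^{-2} \sim b_n^2 \sim 2 \log(n/k_n)$. Thus (A) holds with $g(t) = e^{-t}$. Up to passing to subsequences, the following cases cover all sequences $b_n \to \infty$.
\begin{itemize}
\item If $k_n \to 0$, then $\fh(b_n) = 0$ with probability tending to one. If $k_n \to k \in (0,\infty)$, Theorem~\ref{thm:Poisson} applies.
\item If $k_n \to \infty$ and $\sqrt{k_n}/(2\log n) \to \theta \in [0,\infty)$, both parts of Theorem~\ref{thm:Gauss} apply with $\kappa(t) = -\theta t^2/2$. The maximal error on $[a,b_n]$ has exact order $k_n^{-1/2}$.
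\item If $k_n/(\log n)^2 \to \infty$, Theorem~\ref{thm:curved} applies, and $\Delta_n(b_n)$ is of order $k_n^{-2/5} (\log(n/k_n))^{-1/5}$.
\end{itemize}
Gamma distributions with shape parameter $\alpha > 1$ lead to the same limits. There $\theta_n \sim (\alpha - 1) \sqrt{k_n}/(\log(n/k_n))^2$, so the second transition occurs at $k_n \asymp (\log n)^4$.
\end{Example}

\begin{Example}
\label{ex:beta}
Let $f(x) = \alpha (1 - x)^{\alpha - 1}$ on $[0,1]$ with $\alpha \ge 1$. Then (A) holds with $g(t) = (1 - t/\alpha)^{\alpha - 1}$ for $t < \tau = \alpha$. Whenever $k_n \to \infty$, Theorem~\ref{thm:Gauss}~(a) applies with $\kappa = 0$ if $\alpha = 1$, and Theorem~\ref{thm:curved} applies if $\alpha > 1$.
\end{Example}

Our last theorem gives the thresholds for the slope, where $\ph'(x+) := -\infty$ for $x \ge X_{(n)}$. The necessity in part~(c) is a consequence of Theorem~\ref{thm:Gauss}.

\begin{Theorem}
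\label{thm:slope}
{\bf (a)} Let $b_o = \infty$. If $k_n \to \infty$, then $\ph'(b_n+) \top \varphi'(\infty-)$. The converse is true if $\varphi'(\infty-) > -\infty$.

\noindent
{\bf (b)} Let $\varphi$ be differentiable at each point of $[a,b_o)$ with $\varphi'(a) < 0$, and let $\sigma(x) \varphi'(x)$ have a negative limit as $x \uparrow b_o$. Then
\[
	\sup_{x \in [a,b_n]} \Bigl| \frac{\ph'(x+)}{\varphi'(x)} - 1 \Bigr| \ \top \ 0
	\quad\text{if and only if}\quad k_n \to \infty .
\]

\noindent
{\bf (c)} Let $b_o < \infty$, $f(b_o) > 0$ and $\varphi'(b_o-) > -\infty$. Then $\ph'(b_n+) \top \varphi'(b_o-)$ if and only if $n S(b_n)^3 \to \infty$.
\end{Theorem}

Theorem~3~(c) of \cite{RD} gives one side of the convergence in (b) if $k_n/\log n \to \infty$, $\varphi'(\infty-) = -\infty$ and $\varphi'$ has a Lipschitz constant $L$. In that case $\sigma |\varphi'|$ eventually lies between $\int_0^\infty \exp(-u - L u^2/(2\varphi'^2)) \, \d u$ and $1$, so our assumption is satisfied. It also holds for $\varphi(x) = \mathrm{const} - |x|^\beta$ with any $\beta \ge 1$, and in Example~\ref{ex:beta} with $\alpha > 1$.

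\section{Auxiliary results}
\label{sec:Auxiliary}

Let $\Ph$ and $\Fh$ be the distribution and the distribution function belonging to $\fh$, and let $\Fe$ be the empirical distribution function. We write $N(x,q) := \{y : |F(y) - F(x)| \le q\}$.

\subsection{Basic facts about $f$ and $\fh$}

As is well known, $f \circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $\varphi' \circ F^{-1}$. Hence on $(a_o,b_o)$, $f/F$ is non-increasing, $f/S$ is non-decreasing, and $|\varphi'(\cdot\,\pm)| \le 1/\sigma$. In particular, $\sigma$ is Lipschitz-continuous with constant $2$. If $1/2 \le F(x) < 1$, it follows that
\begin{equation}
\label{eq:decay}
	S(y) \le S(x) e^{-(y - x)/\sigma(x)} \ \ \text{for} \ y \in \R ,
	\qquad
	f(y) \le 2 f(x) \ \ \text{for} \ y \ge x ,
\end{equation}
and the reflected statements hold if $0 < F(x) \le 1/2$. Since $f(y)/f(x)$ lies between $F(y)/F(x)$ and $S(y)/S(x)$,
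\begin{equation}
\label{eq:local}
	\frac{f(y)}{f(x)}, \ \frac{H(y)}{H(x)} \ \in \ [1/2,3/2]
	\quad\text{for} \ y \in N(x,H(x)/2) .
\end{equation}
Consequently, $N(x, 3tH(x)/2)$ contains the points $x \pm t \sigma(x)$ if $0 < t \le 1/3$.

The \emph{knots} of $\ph$ are $X_{(1)}$, $X_{(n)}$ and the points at which its slope changes. By Theorem~2.4 and Corollary~2.5 of \cite{DR},
\begin{equation}
\label{eq:char.1}
	A_n(x) := \int_x^\infty (\Fh - \Fe) \ \ge \ 0
	\quad\text{for all $x$, with equality at knots,}
\end{equation}
\begin{equation}
\label{eq:char.2}
	\Fe(x-) \ \le \ \Fh(x) \ \le \ \Fe(x) \quad\text{at knots.}
\end{equation}
Define $Z := \Fh - F$ at knots and $Z := \Fe - F$ elsewhere. By \eqref{eq:char.2}, continuous bounds for $\Fe - F$ are also bounds for $Z$. For $J = [s,t]$ and a continuous, piecewise affine function $h$, let
\[
	L_J(h) \ := \ h(t) Z(t) - h(s) Z(s) - \int_s^t h' Z .
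\]
This is additive in $J$, and it does not change if a constant is added to $Z$.

Let $u < v$ be consecutive knots. Then $\Delta_n$, and thus $R := \fh/f - 1$, is convex on $[u,v]$. If $h$ is concave as well, two partial integrations and \eqref{eq:char.1} give
\begin{equation}
\label{eq:test}
	\int_u^v h R \, \d P - L_{[u,v]}(h) \ = \ \int_u^v h' A_n' \ = \ - \int_{(u,v)} A_n \, \d h' \ \ge \ 0 .
\end{equation}

\subsection{Inequalities for $\Fe$}

For $p > 0$ let $\omega_p(s) := p \max\{(s/p)^{1/4}, (s/p)^{3/4}\}$, so that
\begin{equation}
\label{eq:omega}
	r^{1/4} \omega_p(s) \ \le \ \omega_p(rs) \ \le \ r^{3/4} \omega_p(s) \quad\text{for} \ r \ge 1 .
\end{equation}
We measure the global and the local sampling error by
\[
	U_n(p) := \sup_{(a_o,b_o)} \frac{|\Fe - F|}{\omega_p(H)} ,
	\qquad
	V_n(x,q) := \sup_{y \in \R} \frac{|(\Fe - F)(y) - (\Fe - F)(x)|}{\max\{q, |F(y) - F(x)|\}} .
\]

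\begin{Proposition}
\label{prop:emp}
For $p > 0$, $x \in \R$, $q \in (0,1/2]$ and $\delta \in (0,1]$,
\[
	\Ex U_n(p)^2 \ \le \ C/(np) , \qquad
	\Pr(V_n(x,q) > \delta) \ \le \ 8 \exp(- nq\delta^2/12) .
\]
\end{Proposition}

\begin{proof}
Let $G_n$ be the empirical distribution function of a uniform sample. Then $(G_n(u) - u)/(1 - u)$ is a martingale, and $G_n(u)/u$ is a reverse martingale \citep{SW}. Doob's inequality yields $\Ex \sup_{\{H \le s\}} (\Fe - F)^2 \le 16 s/n$. So the set $\{2^{j-1} p < H \le 2^j p\}$ contributes at most $C 2^{-|j|/2}/(np)$ to $\Ex U_n(p)^2$, and we may sum over $j \in \mathbb{Z}$.

Doob's inequality for exponentials of the two martingales, combined with Chernov's bound for $nG_n(q)$, gives
\begin{align*}
	\Pr \Bigl( \sup_{u \ge q} |G_n(u)/u - 1| > \delta \Bigr) \ &\le \ 2 e^{-nq\delta^2/3} , \\
	\Pr \Bigl( \sup_{u \le q} |G_n(u) - u| > \delta q \Bigr) \ &\le \ 2 e^{-nq\delta^2 (1-q)^2/3} .
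\end{align*}
We apply these bounds on both sides of $x$.
\end{proof}

For a nondegenerate compact interval $J \subset (a_o,b_o)$ and $z \in J$, let $H_J := \sup_J H$ and
\[
	\ell_J(z) \ := \ 1 + \log \frac{H_J}{H(z)} ,
	\qquad
	T_J(z) \ := \ \ell_J(z) \sup_{h \ne 0 \ \text{affine}} \frac{|L_J(h)|}{\int_J |h| \, \d P} .
\]
The next bounds (a) and (b) hold however much $f$ varies on $J$.

\begin{Proposition}
\label{prop:affine}
{\bf (a)} For affine $h$, \ $|h(z)| P(J) \le C \ell_J(z) \int_J |h| \, \d P$.

\noindent
{\bf (b)} For any $p > 0$, \ $T_J(z) \le C U_n(p) \, \omega_p(H(z)) \bigl( 1/P(J) + 1/H(z) \bigr)$.

\noindent
{\bf (c)} If $P(J) \le H(z)/2$, then $T_J(z) \le C \sup_J |Z - c| / P(J)$ for any $c \in \R$.
\end{Proposition}

\begin{proof}
Let $m$ be the point of $J$ closest to the median of $P$, so $H_J = H(m)$. With the length $|J|$ of $J$, put $\lambda := \min\{|J|, \sigma(m)\}$ and $\|h\| := |h(m)| + \lambda |h'|$. By \eqref{eq:decay},
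\begin{equation}
\label{eq:onJ}
	f(y) \le 2 f(m) \quad\text{and}\quad H(y) \le H_J e^{-|y - m|/\sigma(m)} \quad\text{for} \ y \in J .
\end{equation}
Together with $P(J) \le 2 H_J$ this gives $P(J) \le 2 f(m) \lambda$. It also gives $|y - m|/\lambda \le \ell_J(y)$, whence
\begin{equation}
\label{eq:h.upper}
	|h(y)| \ \le \ \|h\| \, \ell_J(y) \quad\text{for} \ y \in J .
\end{equation}
Choose an interval $J' \subset J$ of length $\lambda/2$ with endpoint $m$. By \eqref{eq:onJ}, $P(J') \ge H_J (1 - e^{-\lambda/(2\sigma(m))}) \ge f(m) \lambda/3$. The set $J' \cap \{|h| < \|h\|/48\}$ has length at most $\lambda/12$ if $\lambda |h'| \ge \|h\|/2$, and it is empty otherwise. Its probability is therefore at most $f(m) \lambda/6$, and
\begin{equation}
\label{eq:h.lower}
	\int_J |h| \, \d P \ \ge \ \|h\| f(m) \lambda/288 \ \ge \ \|h\| P(J)/576 .
\end{equation}
Part~(a) follows from \eqref{eq:h.upper} and \eqref{eq:h.lower}.

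For part~(b), write $\omega := U_n(p) \omega_p$, so $|Z| \le \omega(H)$. By \eqref{eq:omega}, \eqref{eq:onJ} and \eqref{eq:h.upper}, we have $|h| \omega(H) \le C \|h\| \omega(H_J)$ on $J$ and $\int_J \omega(H) \le 8 \lambda \omega(H_J)$. Thus $|L_J(h)| \le C \|h\| \omega(H_J)$. With $r := H_J/H(z)$, \eqref{eq:h.lower} yields
\[
	P(J) \, T_J(z) \ \le \ C (1 + \log r) r^{3/4} \omega(H(z)) \ \le \ C r \, \omega(H(z)) ,
\]
and $r \le 1 + P(J)/H(z)$.

In part~(c), $\ell_J \le 1 + \log 3$ on $J$. So the claim follows from (a) and $|L_J(h)| \le 4 \sup_J |h| \, \sup_J |Z - c|$.
\end{proof}

\subsection{Inequalities for $\Fh$ and $\ph$}

We insert into \eqref{eq:test} simple functions which imitate the sign of $R$. This idea goes back to the caricatures of \cite{DR}.

\begin{Proposition}
\label{prop:knots}
Let $u < v$ be consecutive knots.

\noindent
{\bf (a)} For $z \in (u,v)$, \ $R(z) \ge - C \max\{T_{[u,z]}(z), T_{[z,v]}(z)\}$.

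\noindent
{\bf (b)} If $u \le s < t \le v$, then for $J = [s,v]$ or for $J = [u,t]$ we have $\min_{[s,t]} R \le T_J(z)$ for all $z \in [s,t]$.
\end{Proposition}

\begin{proof}
For part~(a), suppose that $\rho := - R(z) > 0$, and let $(z_1,z_2) := (u,v) \cap \{R < 0\}$. Let $h$ be affine on $[u,z]$ and on $[z,v]$ with $h(z) = 1$ and $h(z_1) = h(z_2) = 0$. By convexity, $R \le -\rho h$ on $[z_1,z_2]$, and $R \ge -\rho h$ on the rest of $[u,v]$. Hence $hR \le -\rho h^2$, and \eqref{eq:test} implies
\[
	\rho \int_u^v h^2 \, \d P \ \le \ |L_{[u,z]}(h)| + |L_{[z,v]}(h)| .
\]
Let $J$ be one of these two intervals. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:affine}~(a),
\[
	\Bigl( \int_J |h| \, \d P \Bigr)^2 \ \le \ P(J) \int_J h^2 \, \d P \ \le \ C \ell_J(z) \int_J |h| \, \d P \int_J h^2 \, \d P .
\]
Thus $|L_J(h)| \le C T_J(z) \int_J h^2 \, \d P$, which proves (a).

For part~(b), let $\rho := \min_{[s,t]} R$. By convexity, $R \ge \rho$ on $[s,v]$ or on $[u,t]$. In the first case put $J := [s,v]$ and $h(y) := y - s$. Then \eqref{eq:test}, applied to $-h^+$, gives $\rho \int_J h \, \d P \le L_J(h)$. The second case is symmetric.
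\end{proof}

The next result will supply the boundary condition (i). It is an inequality of Marshall's type. For unweighted inequalities of this type see \cite{DRW} for convex densities, and Lemma~2 of \cite{KGS} for a subclass of the log-concave densities.

\begin{Proposition}
\label{prop:Fhat}
For any $p > 0$, \ $|\Fh - F| \le C U_n(p) \, \omega_p(H)$ on $\R$.
\end{Proposition}

\begin{proof}
Let $\omega := U_n(p) \omega_p$. We first show that for any interval $I$,
\begin{equation}
\label{eq:mass}
	(\Ph - P)(I) \ \ge \ - C \omega \bigl( \sup\nolimits_I H \bigr) .
\end{equation}
Cut $I$ at its first and last knot, if it contains any. For each of the at most three pieces, either $\Fh - F = Z$ at both endpoints, and then the bound is clear, or the piece lies between consecutive knots $u < v$. In the latter case let $I'$ be its intersection with $\{R < 0\}$. This is an interval, and we may assume that $P(I') > 0$. Let $z$ be the mean of $P(\cdot \,|\, I')$. A log-concave distribution has mass at least $1/e$ on each side of its mean. (This is Gr\"unbaum's inequality; apply Jensen's inequality to the logarithms of the distribution and survival functions.) Thus $P([u,z])$, $P([z,v])$ and $H(z)$ are at least $P(I')/e$. Jensen's inequality and Propositions~\ref{prop:knots}~(a) and \ref{prop:affine}~(b) give
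\[
	\int_{I'} R \, \d P \ \ge \ P(I') R(z) \ \ge \ - C \omega(H(z)) ,
\]
and \eqref{eq:mass} follows.

By symmetry it remains to consider $x$ with $1/2 \le F(x) < 1$. Put $G := F - \Fh$ and $x' := x - \sigma(x)$. By \eqref{eq:mass}, $G \ge - C \omega(S)$ on $[x,\infty)$, which includes the lower bound for $G(x)$. Since $S(x') \le e S(x)$, it also follows that $G \ge G(x) - C \omega(S(x))$ on $[x',x]$. Moreover, \eqref{eq:decay} and \eqref{eq:omega} imply $\int_{x'}^\infty \omega(S) \le C \sigma(x) \omega(S(x))$. Hence, by \eqref{eq:char.1},
\[
	\sigma(x) \bigl( G(x) - C \omega(S(x)) \bigr) \ \le \ \int_{x'}^\infty G \ \le \ \int_{x'}^\infty (F - \Fe) \ \le \ C \sigma(x) \omega(S(x)) ,
\]
which is the upper bound for $G(x)$.
\end{proof}

Let $\eta(x,q)$ be the minimum of $\sup_{N(x,4q)} |\varphi - h|$ over all affine functions $h$.

\begin{Proposition}
\label{prop:phihat}
There is a universal constant $c_o > 0$ with the following property. If $0 < p \le H(x)$, $0 < q \le H(x)/8$ and $U_n(p) + V_n(x,q) \le c_o$, then
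\[
	\sup_{N(x,q)} |\Delta_n| \ \le \ C \bigl( U_n(p) + V_n(x,q) + \eta(x,q) \bigr) .
\]
\end{Proposition}

\begin{proof}
Let $\delta := U_n(p) + V_n(x,q)$. Then
\begin{equation}
\label{eq:T}
	T_J(z) \le C \delta \quad\text{whenever} \ z \in J \cap N(x,4q) \ \text{and} \ P(J) \ge q/6 .
\end{equation}
If $P(J) > H(z)/2$, this follows from Proposition~\ref{prop:affine}~(b), because $H(z) \ge p/2$ and so $\omega_p(H(z)) \le 2 H(z)$. Otherwise it follows from Proposition~\ref{prop:affine}~(c), because $|Z - (\Fe - F)(x)| \le \delta (4q + P(J))$ on $J$.

Next we show that any compact interval $I \subset N(x,4q)$ with $P(I) = q$ contains a point with $R \ge -C\delta$ and a point with $R \le C\delta$. Divide $I$ into three closed intervals of equal probability. If the outer two contain knots $s$ and $t$, respectively, then $\int_s^t R \, \d P = L_{[s,t]}(1)$, and the claim follows from \eqref{eq:T}. Otherwise one of them, say $I'$, contains no knot. If $I'$ were outside $[X_{(1)},X_{(n)}]$, then $L_{I'}(1) = -P(I')$, which contradicts \eqref{eq:T} for small $c_o$. So $I'$ lies between consecutive knots. Now the claim follows from Proposition~\ref{prop:knots} and \eqref{eq:T}, with $z$ the median of $P(\cdot \,|\, I')$.

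Fix $y \in N(x,q)$, and let $I_j := \{jq \le F - F(y) \le (j+1)q\}$ for $j = -1,0,1,2$. Let $h$ attain the minimum $\eta(x,q)$, and put $\chi := \ph - h$. For small $c_o$, each $I_j$ contains points $y_j, y_j'$ with $\chi(y_j) \ge -\eps$ and $\chi(y_j') \le \eps$, where $\eps := C\delta + \eta(x,q)$. Concavity of $\chi$ gives $\chi(y) \ge \min\{\chi(y_{-1}), \chi(y_0)\} \ge -\eps$ and
\[
	\chi(y) \ \le \ \chi(y_0') + \frac{y_0' - y}{y_2 - y_0'} \bigl( \chi(y_0') - \chi(y_2) \bigr) \ \le \ 7 \eps ,
\]
because $|I_0|/|I_1| \le 3$ by \eqref{eq:local}.
\end{proof}

\subsection{Rescaling and uniqueness of the limits}
\label{subsec:limit}

Let $\Lambda_n(t) := S(b_n + \sigma_n t)/S(b_n) = 1 - \int_0^t g_n$. By \eqref{eq:decay}, $\Lambda_n(t) \le e^{-t}$, so $F(b_n + \sigma_n t) \to 1$ for each $t$. The ratio $g_n(t)/F(b_n + \sigma_n t)$ is non-increasing, $g_n \le \Lambda_n$ on $(-\infty,0]$, and $g_n \le 2$ on $[0,\infty)$. By Helly's theorem, any subsequence of $(g_n)_n$ has a further subsequence with a pointwise limit $g$. This limit is non-increasing and log-concave with $g(0) = 1$ and $1 - e^{-t} \le \int_0^t g \le 1$ for $t > 0$. So (A) holds along that subsequence.

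Now assume (A). Then $\log g_n \to \log g$ locally uniformly on $(-\infty,\tau)$, by concavity, and $\Lambda_n \to \Lambda$ on $\R$. Define
\[
	Y_n(t) \ := \ n k_n^{-1/2} (\Fh - \Fe)(b_n + \sigma_n t) ,
	\qquad
	D_n(t) \ := \ \int_t^\infty Y_n .
\]
By \eqref{eq:char.1}, $D_n \ge 0$, and $\ph(b_n + \sigma_n \, \cdot)$ has no knot where $D_n > 0$. These properties are preserved under locally uniform convergence, which will give (ii). For $t < \tau$ and large $n$, Propositions~\ref{prop:emp} and \ref{prop:Fhat} with $p = S(b_n + \sigma_n t)$ yield
\begin{equation}
\label{eq:Kn}
	|Y_n(s)| \le K_n(t) (\Lambda_n(s) \Lambda_n(t))^{1/4} \ \ \text{for} \ s \ge t ,
	\qquad \Ex K_n(t)^2 \le C ,
\end{equation}
where $K_n(t) := C \sqrt{np} \, U_n(p)$. By Fatou's lemma, this will give (i).

The following proof uses a high power of a cutoff function, a device familiar from Liouville theorems for differential inequalities \citep{MP}.

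\begin{Proposition}
\label{prop:unique}
Let $\psi_1$ and $\psi_2$ be defined on one probability space. Suppose that both have the defining properties in Theorem~\ref{thm:Poisson}~(a) for the same Poisson process, or those in Theorem~\ref{thm:Gauss}~(a) for the same Brownian motion. Then $\psi_1 = \psi_2$ almost surely.
\end{Proposition}

\begin{proof}
Let $D_1, D_2$ and $K_1, K_2$ be the functions in (i) and (ii) belonging to $\psi_1, \psi_2$. We work on $(-\infty,\xi_1]$ in the Poisson case and on $(-\infty,\tau)$ in the Brownian case. Put $h := \psi_1 - \psi_2$ and $E := D_2 - D_1$. Then $E'' = \sqrt{k} (e^{\psi_1} - e^{\psi_2})$ or $E'' = hg$, respectively. In both cases $hE'' \ge 0$, and it suffices to show that $\int hE'' = 0$. The nonpositive measure $\d\psi_i'$ is concentrated on $\{D_i = 0\}$, so
\begin{equation}
\label{eq:sign}
	E \, \d h' \ = \ D_2 \, \d\psi_1' + D_1 \, \d\psi_2' \ \le \ 0 .
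\end{equation}

For $i \in \mathbb{Z}$ let $B_i := \{2^i \le \Lambda \le 2^{i+1}\}$, an interval with left endpoint $t_i$ and length $l_i$, and let $M_i := K_1(t_i) + K_2(t_i)$. Since $g$ is non-increasing and $g/\Lambda$ is non-decreasing, $g$ varies by at most a factor $2$ on $B_i$. Hence $2^{i-1} \le l_i g \le 2^{i+1}$ on $B_i$. Log-concavity of $\Lambda$ gives $\int_t^\tau \Lambda^{1/4} \le 4 \Lambda(t)^{5/4}/g(t)$. Consequently,
\begin{equation}
\label{eq:E}
	|E'| \le C M_i 2^{i/2} \quad\text{and}\quad |E| \le C M_i 2^{i/2} l_i \quad\text{on} \ B_i .
\end{equation}

Consider the Brownian case. For $j \ge 1$ choose a smooth function $\zeta$ with values in $[0,1]$ which equals $1$ between $B_j$ and $B_{-j}$, vanishes to the left of $B_j$ and to the right of $B_{-j}$, and satisfies $|\zeta'| \le C/l_i$ and $|\zeta''| \le C/l_i^2$ on $B_i$, $i = \pm j$. Then $\chi := \zeta^4$ satisfies $|\chi'| \le C \sqrt{\chi}/l_i$ and $|\chi''| \le C \sqrt{\chi}/l_i^2$ on these two intervals. By \eqref{eq:sign}, $\int h (\chi E)'' = \int \chi E \, \d h' \le 0$. With \eqref{eq:E} and the Cauchy--Schwarz inequality we obtain
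\begin{align}
	\int \chi h E'' \
	&\le \ \int |h| \bigl( 2 |\chi' E'| + |\chi'' E| \bigr)
		\ \le \ C \sum_{i = \pm j} M_i 2^{i/2} l_i^{-1} \int_{B_i} \sqrt{\chi} \, |h| \nonumber \\
\label{eq:energy}
	&\le \ C (M_j + M_{-j}) \Bigl( \int_{B_j \cup B_{-j}} \chi h E'' \Bigr)^{1/2} .
\end{align}
By (i) and Fatou's lemma, $M_j + M_{-j}$ is almost surely bounded along some random sequence $j \to \infty$. We use \eqref{eq:energy} twice along this sequence. First it gives $\int \chi h E'' \le C (M_j + M_{-j})^2$, so $\int hE'' < \infty$. But then its right-hand side tends to zero, so $\int hE'' = 0$.

In the Poisson case we take $j$ large and let $\zeta = 1$ everywhere to the right of $B_j$. No boundary terms arise, because $E(\xi_1) = E'(\xi_1) = 0$ and $h$ is affine on $[\xi_2,\xi_1]$. For large $j$ we have $e^{\psi_1}, e^{\psi_2} \ge g/2$ on $B_j$, so $h^2 g \le 2 k^{-1/2} hE''$ there. Thus \eqref{eq:energy} holds with the index $-j$ omitted and a constant depending on $k$, and we conclude as before.
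\end{proof}

We use Proposition~\ref{prop:unique} as follows. Suppose that the rescaled data and estimator are jointly tight, and that each subsequential limit has the defining properties. This proves existence. Any two such limits can be realized on one probability space with the same driving process, conditionally independent given that process. They coincide by Proposition~\ref{prop:unique}. Hence the whole sequence converges, and $\psi$ is a measurable function of the driving process.

\section{Proofs of the main results}
\label{sec:Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
It suffices to bound the probability that the supremum exceeds $C\delta$, for $\delta \le \min\{1/8, c_o/2\}$. By symmetry we consider only points to the right of the median. They are covered by the blocks
\[
	B \ := \ \{s \le S \le \min(2s,1/2)\} , \qquad s = 2^j p \le 1/2 , \ \ j \ge 0 .
\]
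Fix one block, and let $b$ be its right endpoint. On $B$ we have $f(b)/2 \le f \le 2 f(b)$. By \eqref{eq:local}, $f \ge f(b)/4$ and $\sigma \ge \sigma(b)/6$ on $B^* := \bigcup_{x \in B} N(x,s/2)$. Hence the measure $\nu := - \sigma(b) \, \d\varphi'/12$ satisfies $\nu(B^*) \le 1$. For $x \in B$ and $q \le s/8$,
\begin{equation}
\label{eq:length}
	|N(x,4q)| \ \le \ 32 \, \sigma(b) q/s ,
	\quad\text{so}\quad
	\eta(x,q) \ \le \ C (q/s) \, \nu(N(x,4q)) .
\end{equation}

We cover $B$ by neighborhoods which are small only where $\nu$ is concentrated. Let $q_i := 2^i \delta s$ for $0 \le i \le i_*$, where $i_*$ is maximal with $q_{i_*} \le s/8$. Let $\mathcal{X}_i := \{x \in B : S(x) \in s + q_i \mathbb{Z}\}$. Call $x \in \mathcal{X}_i$ \emph{heavy at level $i$} if $\nu(N(x,4q_i)) > 2^{-i}$. No point is heavy at level $0$. At most $9 \cdot 2^i$ points are heavy at level $i$, because the sets $N(x,4q_i)$ overlap at most nine times.

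For $y \in B$ choose points $x_i \in \mathcal{X}_i \cap N(y,q_i)$, and select the pair $(x_i,q_i)$ with the largest $i$ such that $x_i$ is not heavy at level $i$. By \eqref{eq:length}, $\eta(x_i,q_i) \le C\delta$. If $i < i_*$, then $x_i \in N(x_{i+1},3q_i)$ with $x_{i+1}$ heavy at level $i+1$. Since also $\#\mathcal{X}_{i_*} \le 17$, at most $C 2^i$ pairs are selected at level $i$ as $y$ varies. By Proposition~\ref{prop:emp}, the probability that $V_n > \delta$ for some selected pair is at most
\[
	C \sum_{i \ge 0} 2^i \exp(- 2^i n s \delta^3/12) \ \le \ C/(ns\delta^3) .
\]
We sum this over all blocks and add $\Pr(U_n(p) > \delta) \le C/(np\delta^2)$. Outside these events, Proposition~\ref{prop:phihat} gives $|\Delta_n| \le C\delta$ on all blocks. This proves the inequality.

With $p = S(b_n)$ we see that $k_n \to \infty$ implies uniform consistency. Conversely,
\begin{equation}
\label{eq:empty}
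	\Pr(X_{(n)} < b_n) = (1 - k_n/n)^n \to 0 \quad\text{only if} \ k_n \to \infty ,
\end{equation}
and $\ph(b_n) = -\infty$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Poisson}]
The variables $k_n \Lambda_n(\xi_{n,i}) = n S(X_{(n+1-i)})$ converge jointly to the points of a unit rate Poisson process on $(0,\infty)$. Hence $(\xi_{n,i})_i \tod (\xi_i)_i$. By Theorem~\ref{thm:consistency}, for $T > 0$ and $\delta \in (0,1]$,
\begin{equation}
\label{eq:far.left}
	\limsup_{n \to \infty} \, \Pr \Bigl( \sup_{[a, b_n - T\sigma_n]} |\Delta_n| > \delta \Bigr)
	\ \le \ \frac{C}{k \Lambda(-T) \delta^3} ,
\end{equation}
and this bound tends to zero as $T \to \infty$.

We show that $\psi_n(\xi_{n,i}) = \Op(1)$ for each $i$. If $T$ is large, then with asymptotic probability close to one, $\xi_{n,i} > -T$ and $|\psi_n - \log g_n| \le 1$ on $[-T-1,-T]$. On this event, $\psi_n(-T)$ and the slope of the chord over $[-T-1,-T]$ are bounded. By concavity, it remains to bound from below the slope $-\lambda$ of $\psi_n$ between its last two knots $\xi_{n,j} < \xi_{n,1}$. If $\xi_{n,j} \le -T-1$, then $-\lambda$ is the slope of that chord. Otherwise $j \le \#\{l : \xi_{n,l} > -T-1\} = \Op(1)$, and for $\lambda > 0$ it follows from \eqref{eq:char.1} and \eqref{eq:char.2} that
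\begin{align*}
	\xi_{n,1} - \xi_{n,2} \ \le \ \sum_{l < j} (\xi_{n,l} - \xi_{n,j}) \
	&= \ k_n \int_{\xi_{n,j}}^\infty (t - \xi_{n,j}) e^{\psi_n(t)} \, \d t \\
	&\le \ \frac{k_n}{\lambda} \int_{\xi_{n,j}}^\infty e^{\psi_n} \ \le \ \frac{j}{\lambda} .
\end{align*}
Since $\xi_1 > \xi_2$ almost surely, this gives the required bound.

By Skorokhod's representation we may assume that, along a subsequence, all $\xi_{n,i}$ and $\psi_n(\xi_{n,i})$ converge almost surely. Let $\psi$ interpolate the limits linearly, with $\psi := -\infty$ beyond $\xi_1$, and define $Y$ by \eqref{eq:Y.Poisson}. Then $Y_n \to Y$ except at the points $\xi_i$, and $D_n \to D$ locally uniformly. By Section~\ref{subsec:limit}, $(\psi,Y)$ is admissible. By \eqref{eq:far.left}, $\sup_{(-\infty,-T]} |\psi - \log g| \to 0$ as $T \to \infty$, in probability and by monotonicity almost surely. Now Proposition~\ref{prop:unique} proves part~(a).

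Almost surely $\xi_1 < \tau$ and $\xi_1 \ne 0$. So the suprema in part~(b) converge when they are restricted to $t \ge -T$, and \eqref{eq:far.left} removes this restriction. The second limit is finite, and the first is infinite exactly if $\xi_1 < 0$, which has probability $e^{-k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Choose $b_n$ with $k_n = 1$. Every subsequence has a further subsequence satisfying (A), so Theorem~\ref{thm:Poisson}~(b) and its reflection give the order $\Op(1)$. For any $T > 0$, the event $\{\xi_2 < -T, \ 0 < \xi_1 < 1\}$ has positive probability. If it occurs and $\psi = \log g$ on $(-\infty,\xi_1]$, then $D(-T) \le 1 + T - T^2/2$, because $g \ge 1$ on $(-\infty,0]$. For $T = 3$ this contradicts $D \ge 0$. Hence the second limit in Theorem~\ref{thm:Poisson}~(b) is not almost surely zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Gauss}]
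Consider the concave function
\[
	\psi_n(t) \ := \ \sqrt{k_n} \bigl( \ph(b_n + \sigma_n t) - \varphi(b_n) - c_n t \bigr)
	\ = \ \sqrt{k_n} \, \Delta_n(b_n + \sigma_n t) + \kappa_n(t) .
\]
By concavity, $\kappa_n \to \kappa$ locally uniformly. Fix $t < \tau$, and let $x = b_n + \sigma_n t$ and $p = 8q = S(x)$. After rescaling, $N(x,4q)$ stays in a compact subset of $(-\infty,\tau)$, so $\eta(x,q) = O(k_n^{-1/2})$. Propositions~\ref{prop:emp} and \ref{prop:phihat} yield $\psi_n(t) = \Op(1)$.

Since $k_n \to \infty$ and $k_n/n \to 0$, the tail empirical process
\[
	W_n(t) \ := \ n k_n^{-1/2} (F - \Fe)(b_n + \sigma_n t)
\]
converges in distribution to $W \circ \Lambda$, locally uniformly. Along a subsequence we may therefore assume that $W_n$, $Y_n(0)$, $K_n(0)$ and all $\psi_n(t)$ with rational $t < \tau$ converge almost surely. Then $\psi_n$ converges locally uniformly to a finite concave function $\psi$ on $(-\infty,\tau)$, and
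\begin{equation}
\label{eq:ode}
	(Y_n - W_n)' \ = \ \sqrt{k_n} \bigl( e^{(\psi_n - \kappa_n)/\sqrt{k_n}} - 1 \bigr) g_n \ \to \ (\psi - \kappa) g
\end{equation}
locally uniformly. So $Y_n$ has a locally uniform limit $Y$. By \eqref{eq:Kn}, $|Y_n| \le K_n(0) \Lambda_n^{1/4}$ on $[0,\infty)$. This shows that $Y(\tau-) = 0$, which gives \eqref{eq:Y.Gauss}. Since $\Lambda_n(s) \le e^{-s}$ and $\Lambda_n \to 0$ on $[\tau,\infty)$, it also shows that $D_n \to D$ locally uniformly. Thus $(\psi,Y)$ is admissible, and Proposition~\ref{prop:unique} gives the convergence of $(W_n,Y_n,\psi_n)$. The assertion about $\int_{b_n}^\infty \fh$ is the convergence of $W_n(0) - Y_n(0)$.

If $D(0) = 0$, then $Y(0) = 0$ because $D \ge 0$, and so
\[
	D(t) \ = \ - \int_0^t \bigl( W(\Lambda(s)) - W(1) \bigr) \, \d s + O(t^2) \quad\text{as} \ t \downarrow 0 .
\]
The integral, divided by $t^{3/2}$, has a nondegenerate Gaussian limit law. By Blumenthal's zero-one law, its upper limit is almost surely $\infty$, which contradicts $D \ge 0$. Hence, almost surely, $D(0) > 0$ and $\psi$ is affine near $0$. By concavity, $\psi_n'(0+) \tod \psi'(0)$.

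If $\psi = \kappa$ on $(-\infty,0]$, then $D(-T) = \int_{-T}^0 W \circ \Lambda + O(T)$ as $T \to \infty$. The variable $T^{-1} \int_{-T}^0 W \circ \Lambda$ is centered Gaussian with variance at least $\Lambda(-T/2)/4 \to \infty$. Its lower limit is therefore $-\infty$ with probability at least $1/2$, and thus almost surely by Kolmogorov's zero-one law. This again contradicts $D \ge 0$, and part~(a) is proved.

For part~(b) it suffices to show that for each $\eps > 0$,
\begin{equation}
\label{eq:negligible}
	\lim_{T \to \infty} \limsup_{n \to \infty} \,
	\Pr \Bigl( \sqrt{k_n} \sup_{[a, b_n - T\sigma_n]} |\Delta_n| > C\eps \Bigr) \ = \ 0 .
\end{equation}
On $\{H \ge k_n^2/n\}$, which eventually contains $a$, Theorem~\ref{thm:consistency} gives $\sup |\Delta_n| = \Op(k_n^{-2/3})$. Fix $j_o \ge 1$, and let $p := 2^{j_o} k_n/n$. For large $T$, the rest of $[a,b_n - T\sigma_n]$ is eventually covered by the blocks $B$ from the proof of Theorem~\ref{thm:consistency} with $s = 2^j k_n/n \le k_n^2/n$ and $j \ge j_o$. They satisfy $B^* \subset \{k_n \le nS \le 3k_n^2\}$.

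Cover such a block by at most $9 \cdot 2^{j/5}$ sets $N(x,q)$ with $x \in B$ and $q := 2^{-j/5} s/8$. By the assumption on $\varphi''$ and the length bound in \eqref{eq:length}, $\sqrt{k_n} \, \eta(x,q) = O(2^{-2j/5})$ uniformly, which is at most $\eps$ for large $j_o$. By Propositions~\ref{prop:emp} and \ref{prop:phihat}, the upper limit in \eqref{eq:negligible} is at most
\[
	C 2^{-j_o} \eps^{-2} + C \sum_{j \ge j_o} 2^{j/5} \exp(- 2^{4j/5} \eps^2/96) ,
\]
and this tends to zero as $j_o \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Since $s_n = o(\sigma_n)$,
\[
	(1 + o(1)) s_n |\varphi''(b_n)| \ = \ \varphi'(b_n) - \varphi'(b_n + s_n) \ \le \ C/\sigma_n .
\]
This means that $\theta_n^{3/5} = O(k_n^{1/2})$, so $m_n = n f(b_n) s_n \to \infty$. Define $g_n$, $\kappa_n$, $\psi_n$, $W_n$, $Y_n$ and $D_n$ as in the previous proof, with $(s_n,m_n)$ in place of $(\sigma_n,k_n)$ and with $c_n := s_n \varphi'(b_n)$. Locally uniformly on $\R$, $g_n \to 1$, $\kappa_n(t) \to -t^2/2$, and $W_n - W_n(0)$ converges in distribution to a two-sided Brownian motion $W$.

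Apply Propositions~\ref{prop:emp} and \ref{prop:phihat} with $x = b_n + s_n t$, $p = H(x)$ and $q = m_n/n = o(p)$. Here $\limsup_n \sqrt{m_n} \, \eta(x,q) \le 8$ for every $t$. So for each $\eps > 0$ there is an $M$, not depending on $t$, with
\[
	\limsup_{n \to \infty} \, \Pr \bigl( |\psi_n(t) + t^2/2| > M \bigr) \ \le \ \eps .
\]
By concavity, $\psi_n$ is tight on compact sets. If $T^2 > 4M$ and $|\psi_n(t) + t^2/2| \le M$ for $t = 0, \pm T$, then $\psi_n$ has a knot in $(-T,T)$. At this knot, $D_n = 0$ and $|Y_n| \le m_n^{-1/2}$. Integrating the identity in \eqref{eq:ode} from there shows that $Y_n(0)$ and $D_n(0)$ are $\Op(1)$.

Any subsequential limit $(W,\psi,Y,D)$ satisfies $D' = -Y$ and
\[
	Y(t) \ = \ Y(0) + W(t) + \int_0^t \psi + t^3/6 .
\]
Moreover, $D \ge 0$ and $\int D \, \d\psi' = 0$. Thus $D + \mathbb{Y}$ has the convex second derivative $-\psi$ and the other defining properties of $\HH$. So $\psi = -\HH''$, and concavity gives the convergence of $(\psi_n(0), \psi_n'(0+))$.
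\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
By \eqref{eq:empty}, $k_n \to \infty$ is necessary in (a), if the limit is finite, and in (b) and (c). Since $\ph'(b_n+)$ is eventually bounded by the slope of any fixed chord of $\ph$, for every sequence $b_n \to b_o$ we have
\begin{equation}
\label{eq:chord}
	\Pr(\ph'(b_n+) > c) \ \to \ 0 \quad\text{for all} \ c > \varphi'(b_o-) ,
\end{equation}
as observed in Theorem~1 of \cite{RD}. Further, let $t \in (0,1/3]$ and $x_\pm := x \pm t\sigma(x)$. If $|\Delta_n| \le e_n$ at $x$ and $x_\pm$, then concavity gives
\begin{equation}
\label{eq:sandwich}
	\varphi'(x_+ +) - \frac{2 e_n}{t\sigma(x)} \ \le \ \ph'(x+) \ \le \ \varphi'(x_- +) + \frac{2 e_n}{t\sigma(x)} .
\end{equation}
Since $H(x_\pm) \ge H(x)/2$, Theorem~\ref{thm:consistency} provides one $e_n = \op(1)$ for all $x \in [a,b_n]$ if $k_n \to \infty$.

Part~(a) follows from \eqref{eq:chord} if $\varphi'(\infty-) = -\infty$. Otherwise it follows from \eqref{eq:sandwich}, because $\sigma_n \to 1/|\varphi'(\infty-)|$.

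In part~(b), the function $r := \sigma |\varphi'(\cdot\,+)|$ is positive and continuous at each point of $[a,b_o)$, and it has a positive limit at $b_o$. Also, $S(x_\pm) \le 3S(x)/2$. Hence $\inf_{[a,b_o)} r > 0$, and $r(x_\pm)/r(x) \to 1$ uniformly in $x \in [a,b_o)$ as $t \downarrow 0$. Since $|\sigma(x_\pm)/\sigma(x) - 1| \le 2t$, the same is true of $\varphi'(x_\pm +)/\varphi'(x)$. Now divide \eqref{eq:sandwich} by $|\varphi'(x)|$, let $n \to \infty$ and then $t \downarrow 0$.

In part~(c), let $\lambda := \varphi'(b_o-)$. We have $\sigma_n \sim b_o - b_n \sim S(b_n)/f(b_o)$, so the stated condition is equivalent to $k_n \sigma_n^2 \to \infty$. Moreover, $\log g_n(t) = \lambda \sigma_n t + o(\sigma_n)$ locally uniformly in $t < 1$, and (A) holds with $g = 1_{(-\infty,1)}$. If $k_n \sigma_n^2 \to \infty$, then Proposition~\ref{prop:phihat} with $x = b_n$ and $p = 8q = S(b_n)$ gives
\[
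	\sup_{N(b_n,q)} |\Delta_n| \ = \ \Op(k_n^{-1/2}) + o(\sigma_n) \ = \ \op(\sigma_n) .
\]
Hence \eqref{eq:sandwich} with $t = 1/12$ yields $\ph'(b_n+) \top \lambda$.

Conversely, suppose that $\ph'(b_n+) \top \lambda$ while $k_n \sigma_n^2$ is bounded along a subsequence. Then $k_n \to \infty$, and along the subsequence Theorem~\ref{thm:Gauss}~(a) applies with $c_n = \lambda \sigma_n$ and $\kappa = 0$. For fixed $t \le 0$, concavity and \eqref{eq:chord} imply that $\ph'((b_n + \sigma_n t)+) \top \lambda$. With $\psi_n$ as in the proof of Theorem~\ref{thm:Gauss},
\[
	\psi_n'(t+) \ = \ \sqrt{k_n} \, \sigma_n \bigl( \ph'((b_n + \sigma_n t)+) - \lambda \bigr) \ \top \ 0 .
\]
So $\psi$ is almost surely constant on $(-\infty,0]$, and there
\[
	Y(t) \ = \ Y(0) + W(1 - t) - W(1) + \psi(0) t .
\]
By (i), $\Ex Y(t)^2 = O(|t|)$ as $t \to -\infty$, which forces $\psi(0) = 0$ almost surely. This contradicts the last assertion of Theorem~\ref{thm:Gauss}~(a).
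\end{proof}

\end{document}
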